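# CONDENSATION as rejection sampling — a counting proof of asymptotic correctness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Samples in the CONDENSATION algorithm share ancestors, and this dependence makes convergence awkward to prove. We rewrite selection as rejection sampling, so that each sample draws its candidate parents before any state is known. Given that no two candidates in its family tree coincide, and that no list of candidates in the tree runs out, the sample has exactly the required distribution. Both accidents are controlled by counting, with no law of large numbers. The result holds at each fixed time-step, for bounded observation densities and data of positive likelihood. The sample's density converges uniformly whenever the state has a bounded density under the dynamics alone, as it does under Isard and Blake's normalisation assumption with a bounded prior. An example shows that the condition on the prior, which they leave unstated, cannot be omitted.

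## 1 Convergence of dependent samples

Our aim is an elementary proof of the "weak propagation" theorem for the CONDENSATION algorithm (Isard and Blake, 1998, theorem 5), also known as the bootstrap filter (Gordon et al., 1993). The theorem says that the density of each sample at a fixed time $t$ tends to $p(\mathbf x_t|\mathcal Z_{t-1})$, uniformly in $\mathbf x_t$, as the number $N$ of samples grows. It assumes a bounded observation density and a normalisation condition on the dynamics, and it also needs a restriction on the prior, for which boundedness suffices.

The difficulty lies in selection. Every weight is divided by a sum over the whole sample-set, so every sample depends on all the earlier ones. Earlier proofs estimate that sum. Here it is never estimated at all.

### 1.1 Laws of large numbers

Isard and Blake argue by induction from the factored sampling theorem (Grenander et al., 1991). Their induction relies on a corollary stated without proof, and does not address the dependence created by selection. Complete proofs follow the error in sample averages from one time-step to the next (Del Moral, 1996; Crisan and Doucet, 2002; Künsch, 2005). The shortest version we know combines three estimates, for sampling, prediction and reweighting, in an error recursion (Sanz-Alonso and Al-Ghattas, 2024, section 9.2.3). It controls averages of bounded functions. This yields uniform convergence of densities if the process density is bounded, but Isard and Blake's condition allows unbounded ones.

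### 1.2 Frozen trajectories

A second approach runs the filter with one trajectory held fixed (Andrieu et al., 2010). The density of a sample's ancestral trajectory is then expressed through the expected reciprocal of a random normalising constant. Huggins and Roy (2019, theorem 4.2) obtain a lower bound on the density in this way, and hence convergence in total variation at rate $1/N$. Uniform convergence calls for an upper bound too, and so for further control of that reciprocal.

### 1.3 Rejection and genealogy

Rejection sampling (von Neumann, 1951) has long been used in filters (Hürzeler and Künsch, 1998), and it is a known implementation of the selection step (Murray et al., 2016, section 2.2). Proving independence by showing that a backward graph of interactions is probably a tree is an idea from kinetic theory (Graham and Méléard, 1997). Coalescent trees have also been used in expansions for particle filters (Del Moral et al., 2006), and our conditioning on one ancestral line is a crude relative of the frozen trajectory.

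What appears to be new is the combination. Rejection gives the filter a backward graph that is independent of the process noise, and on a tree it samples exactly. The proof then needs no variance estimate, concentration inequality or continuity estimate for Bayes' rule.

## 2 State distributions and sample-sets

### 2.1 Dynamics and measurement

Fix the time $t$ and the observations. The state is a Markov chain in $\mathbb R^d$, written as

$$\mathbf x_1=\mathbf w_1,\qquad \mathbf x_r=f_r(\mathbf x_{r-1},\mathbf w_r),$$

with independent *noises* $\mathbf w_r$. No generality is lost, since every transition kernel on $\mathbb R^d$ is the law of a measurable function of the old state and a uniform variate (Kallenberg, 2002, lemma 3.22). If a prior $p_0$ is specified at time 0, then $\mathbf w_1$ has the law obtained from it by one dynamical step. Let $M_r$ be the law of $\mathbf x_r$ under the dynamics alone.

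The observation densities $g_r(\mathbf x)=p(\mathbf z_r|\mathbf x)$ are assumed bounded. Constant factors affect neither the algorithm nor its target, so we take $0\le g_r\le1$.

### 2.2 Propagation

By Bayes' rule, the law of $\mathbf x_r$ given $\mathcal Z_{r-1}=\{\mathbf z_1,\dots,\mathbf z_{r-1}\}$ is

$$P_r(A)=\frac1{\gamma_r}\,\mathcal E\Big[1_A(\mathbf x_r)\prod_{q<r}g_q(\mathbf x_q)\Big],\qquad \gamma_r=\mathcal E\Big[\prod_{q<r}g_q(\mathbf x_q)\Big].$$

We assume that $\gamma=\gamma_t>0$, as is necessary for $P_t$ to be defined. By the Markov property, $P_{r+1}$ is obtained by weighting $P_r$ with $g_r$, normalising, and applying the dynamics. Since $g_r\le 1$, we also have

$$P_t\le M_t/\gamma,\qquad \int g_r\,dP_r=\frac{\gamma_{r+1}}{\gamma_r}\ge\gamma_{r+1}\ge\gamma\quad(r<t).\tag{1}$$

### 2.3 The algorithm and its limit

The algorithm begins with $N$ independent samples $\mathbf s_1^{(n)}$ from $P_1$. At each later time $r$, every sample independently selects a parent $\mathbf s_{r-1}^{(i)}$ with probability

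$$\pi_{r-1}^{(i)}\propto g_{r-1}(\mathbf s_{r-1}^{(i)})$$

and moves from it under the dynamics. Should all the weights vanish, the parent is chosen uniformly.

Fix one sample $\mathbf s=\mathbf s_t^{(n)}$, and let $\tilde P_t$ be its law. We shall show that

$$|\tilde P_t(A)-P_t(A)|\le\epsilon_N\,M_t(A)/\gamma\quad\text{for all Borel sets }A,\qquad\epsilon_N\to0.\tag{2}$$

The factor $M_t(A)$ is what turns this into a bound on densities.

## 3 Selection by rejection

Draw $L$ independent candidates $y_k$ from a law $\nu$, together with independent uniform *test variables* $u_k\in(0,1)$. Say that $y_k$ *passes* if $u_k<g(y_k)$, and put $a=\int g\,d\nu$. The probability that $y_k$ is the first to pass and lies in $A$ is $(1-a)^{k-1}\int_Ag\,d\nu$. Therefore

$$\text{given that some candidate passes, the first to do so has law }g\,d\nu/a.\tag{3}$$

This rule is used twice. Taking $\nu$ uniform on the previous sample-set shows that the procedure in figure 1 selects with the probabilities $\pi_{r-1}^{(i)}$. It is thus the algorithm of section 2.3, whatever the value of $L$. The second use, with $\nu=P_r$, will show that the algorithm is correct.

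> Give each sample $\mathbf s_r^{(n)}$ its own noise $\mathbf w_r^{(n)}$. For $r\ge2$, give it also $L$ candidate labels, uniform on $\{1,\dots,N\}$, a test variable for each candidate, and a reserve random number. Draw all of these independently, in advance.
>
> Set $\mathbf s_1^{(n)}=\mathbf w_1^{(n)}$. For $r\ge2$, construct $\mathbf s_r^{(n)}$ as follows.
>
> 1. **Test** its candidates in order. A candidate with label $i$ and test variable $u$ passes if $u<g_{r-1}(\mathbf s_{r-1}^{(i)})$. The first to pass is the parent.
> 2. **Fall back**, if none passes, on ordinary selection, using the reserve number.
> 3. **Move** to $\mathbf s_r^{(n)}=f_r(\text{parent},\mathbf w_r^{(n)})$.

Figure 1: **The algorithm in rejection form.** *The candidate labels are drawn without reference to any state.*

## 4 The tree of candidates

Let $L\ge2$. Beneath $\mathbf s$ place its $L$ candidates, beneath each of those its own $L$ candidates, and so on back to time 1. This tree has fewer than $L^t$ nodes and $L^{t-1}$ root-to-leaf *branches*, and it is determined by the candidate labels alone.

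Let $R$ be the event of a *repeat*, meaning that two nodes at the same depth carry the same label. If there is no repeat above depth $k$, the $L^k$ labels at that depth come from different lists, so they are independent and uniform. Counting pairs gives

$$\Pr(R)\le\sum_{k=1}^{t-1}\frac{L^{2k}}{2N}\le\frac{L^{2t}}N.\tag{4}$$

Let $G$ be the event that there is no repeat and that no sample in the tree falls back. On $G$, the sample $\mathbf s$ is produced by nested rejection sampling from independent inputs, and so has exactly the law $P_t$. What happens off $G$ is bounded by summing over the possible ancestries of $\mathbf s$. Appendix A proves these two statements, and with them (2).

## 5 Conclusions

At a fixed time, with bounded observation densities and $\gamma>0$, a CONDENSATION sample is an exact sample outside an event of vanishing probability. Convergence in total variation needs nothing further, and convergence of the density is uniform if $M_t$ has a bounded density. This goes some way to answering Isard and Blake's footnote on whether their normalisation assumption is needed: its only role is to keep that density bounded.

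Two limitations remain. First, the counting is wasteful. It gives $\epsilon_N=O((\log N)^{3t}/N)$, which for total variation is weaker than the known rate, and it gives nothing uniform in $t$. Secondly, the argument relies on parents being selected independently. It would be interesting to find a counterpart of the tree for stratified or systematic selection.

## A Asymptotic correctness by counting

Throughout, $t$ is fixed, $0\le g_r\le1$, $\gamma>0$, and $L$ is an integer with $2\le L\le N/(2t)$.

### A.1 Exact sampling on a tree

**Lemma 1 (Exactness)** *For every Borel set $A$,* $\;\Pr(\mathbf s\in A,\ G)=\Pr(G)\,P_t(A)$.

**Proof**

Condition on the candidate labels, and suppose they give no repeat. Call a node *clean* if neither it nor any node beneath it falls back. Whether a node is clean, and its value if it is, depend only on the noises and test variables in its own subtree. We claim that a node at time $r$, given that it is clean, has law $P_r$.

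This holds for $r=1$. The $L$ candidates of a node at time $r+1$ have disjoint subtrees. Given that all are clean, their values are therefore independent draws from $P_r$, and are independent of the node's own noise and test variables. The node is then clean just when some candidate passes. By (3) its parent has law proportional to $g_r\,dP_r$, and the move turns this into $P_{r+1}$.

Apply the claim to the root and average over the labels. ∎

### A.2 Running out of candidates

A *line* is a sequence of labels $j=(j_1,\dots,j_t)$ with $j_t=n$. Let $\mathbf y^j$ be the state at time $t$ obtained by running the dynamics with the noises $\mathbf w_1^{(j_1)},\dots,\mathbf w_t^{(j_t)}$. Each $\mathbf y^j$ has law $M_t$ and is independent of the candidate labels. If $j$ is the actual ancestry of $\mathbf s$, then $\mathbf s=\mathbf y^j$.

**Lemma 2 (Falling back)** *Given the noises along any fixed line $j$, each sample up to time $t$ falls back with probability at most $(1-\gamma/2)^L$.*

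**Proof**

Take a sample at time $r+1\le t$. Its $k$th *chain* starts at its $k$th candidate, and then follows first candidates back to time 1. The chain carries $r$ noises, and $r$ test variables, one for each candidate followed. Say that it *succeeds* if the trajectory driven by those noises passes all $r$ tests. In that case, working up from time 1, each sample on the chain accepts its first candidate and so lies on that trajectory. The $k$th candidate therefore passes, and there is no falling back.

Reveal the $L$ chains in turn, with their noises and test variables. At each time-step, $j$ and the earlier chains occupy at most $L$ labels. As long as the new chain avoids these, its next label is a fresh uniform draw. It therefore avoids them throughout with probability at least $1-tL/N\ge\frac12$. Its noises and test variables are then all fresh, and it succeeds with probability $\gamma_{r+1}\ge\gamma$. So each chain succeeds with conditional probability at least $\gamma/2$, whatever was revealed before it. ∎

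### A.3 Propagation of the sample density

**Theorem 3 (Exactness up to a remainder)** *For bounded observation densities, scaled to be at most 1, and $\gamma>0$,*

$$-\epsilon P_t\le\tilde P_t-P_t\le\epsilon M_t,\qquad\text{where}\quad\epsilon=\frac{L^{3t}}N+tN^t(1-\gamma/2)^L.$$

**Proof**

Let $F$ be the event that some sample up to time $t$, in the tree or not, falls back. If $G$ fails, then either $F$ occurs, or $R$ occurs without $F$.

In the first case, sum over all $N^{t-1}$ lines, and apply lemma 2 to each of at most $tN$ samples:

$$\Pr(\mathbf s\in A,\ F)\le\sum_j\Pr(\mathbf y^j\in A,\ F)\le N^{t-1}M_t(A)\cdot tN(1-\gamma/2)^L.$$

In the second case, the ancestry of $\mathbf s$ is one of the $L^{t-1}$ branches of the tree. Condition on the candidate labels, which determine both the branches and $R$. Each $\mathbf y^j$ still has law $M_t$, so by (4)

$$\Pr(\mathbf s\in A,\ R,\ \text{not }F)\le L^{t-1}M_t(A)\cdot L^{2t}/N.$$

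Thus the measure $\rho(A)=\Pr(\mathbf s\in A,\ \text{not }G)$ satisfies $0\le\rho\le\epsilon M_t$. Lemma 1 gives $\tilde P_t-P_t=\rho-\rho(\mathbb R^d)P_t$, and both bounds follow. ∎

The law $\tilde P_t$ does not depend on $L$, so for large $N$ we may choose $L=\lceil2(t+1)\gamma^{-1}\log N\rceil$. Then $(1-\gamma/2)^L\le N^{-t-1}$, and

$$\epsilon\le\epsilon_N=(L^{3t}+t)/N\to0.$$

Together with $P_t\le M_t/\gamma$, this proves (2).

**Cor. 4 (Weak propagation)** *Let the observation densities be bounded, let $\gamma>0$, and let $M_t$ have a density $m_t$. Then for large $N$ each sample at time $t$ has a density $\tilde p_t$ with*

$$|\tilde p_t(\mathbf x_t)-p(\mathbf x_t|\mathcal Z_{t-1})|\le\epsilon_N\,m_t(\mathbf x_t)/\gamma.$$

*Hence $\tilde p_t\to p(\cdot|\mathcal Z_{t-1})$ pointwise and in $L^1$, and uniformly if $m_t$ is bounded. In particular, convergence is uniform if the prior $p_0$ is bounded and Isard and Blake's normalisation assumption holds:*

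$$\int p(\mathbf x_r|\mathbf x_{r-1})\,d\mathbf x_{r-1}\le K<\infty\quad\text{for all }\mathbf x_r\text{ and }r\le t.\tag{5}$$

**Proof**

By (1) and (2), both $P_t$ and $\tilde P_t$ are dominated by multiples of $M_t$, so they have densities. Since (2) holds for every $A$, the densities satisfy the stated inequality almost everywhere, and everywhere after adjustment on a null set. Under (5), each dynamical step multiplies the supremum of a density by at most $K$, so $m_t\le K^t\sup p_0$. ∎

The adjustment is unnecessary if the densities are defined by integrating the process density against the law at the previous step. For $t\ge2$, apply (2) with the last move replaced by the identity, and integrate $p(\mathbf x_t|\cdot)$ against the result. This gives the inequality wherever $m_t(\mathbf x_t)$ is finite.

## B Averages over the sample-set

The usual conclusion of the proofs in section 1.1, convergence of sample averages, follows from the argument of lemma 1 without the rest of appendix A. The assumptions are again $0\le g_r\le1$ and $\gamma>0$.

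Grow the trees of two different samples at time $t$. Counting pairs as in (4), the probability of a repeat within or between the trees is at most $4L^{2t}/N$. Suppose there is none. If a root is not clean, then some node falls back although all its candidates are clean. By (1), this has probability at most $(1-\gamma)^L$ at each node. Hence, outside an event of probability at most

$$\delta=4L^{2t}/N+2L^t(1-\gamma)^L,$$

both roots are clean and their trees are disjoint. Conditionally on this, the two samples are independent with law $P_t$. For any $h$ with $|h|\le1$ and $\int h\,dP_t=0$, expanding the square now gives

$$\mathcal E\Big[\Big(\frac1N\sum_{n=1}^Nh(\mathbf s_t^{(n)})\Big)^2\Big]\le\frac1N+\delta.$$

Letting $N\to\infty$ and then $L\to\infty$ shows that the left side tends to zero.

## C An unbounded prior

Assumption (5) alone does not give uniform convergence. Let $k(x)=\frac14x^{-3/4}$ on $(0,1)$, and zero elsewhere. Take a random walk with step density $k$, so that (5) holds with $K=1$. Let

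$$p_0(x)=\tfrac12k(x)+\tfrac12k(x-10),$$

and let $g_1(x)$ equal $1$ for $x<5$ and $\frac12$ otherwise.

The number $B$ of samples below 5 at time 1 is binomial with parameters $N$ and $\frac12$. A sample at time 2 selects one of these with probability

$$\beta_N=\mathcal E\Big[\frac{2B}{N+B}\Big]<\frac23,$$

by strict concavity. The weights are constant within each of the two groups, so on $(0,1)$

$$p(x|\mathcal Z_1)-\tilde p_2(x)=\big(\tfrac23-\beta_N\big)(k*k*k)(x).$$

On that interval $k*k*k$ is a positive multiple of $x^{-1/4}$. The difference is therefore essentially unbounded for every $N$, and the condition on the prior in corollary 4 cannot simply be deleted.
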